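\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{\bf Data augmentation with adaptive tolerances:\\ exactness, Gaussian conditionals\\ and subpolynomial mixing}
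\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A good data augmentation preserves the posterior, makes the parameter conditionally Gaussian, and mixes quickly. The classical schemes are tied to particular losses and can slow down polynomially with the sample size. Asymptotically exact schemes are general, but trade bias against mixing. This paper shows that the three requirements are compatible for every posterior built from a quadratic term and $n$ convex losses or constraints on linear predictors. We construct an exact augmentation whose parameter update is a Gaussian proposal, accepted at stationarity with probability at least $1-\delta$, and whose relaxation time is at most $\exp\{c\log^{3/4}(n/\delta)\}$. The constant $c$ is absolute. The dimension, the design, the prior and the regularity of the losses play no role. For general log-concave targets no such augmentation exists. The latent step uses a subpolynomial number of approximate covariance matrices of truncated Gaussians, whose cost is not included in the bound.
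\end{abstract}

\section{Introduction}

Since the work of \citet{TW87}, much of Bayesian computation has relied on latent variables that turn a difficult posterior into a Gaussian one. Probit regression \citep{AC93}, logistic regression \citep{PSW13}, the Bayesian lasso \citep{PC08} and half-quadratic image restoration \citep{GY95} are the standard examples. Such data augmentation (DA) schemes have two known weaknesses. Each rests on an identity specific to one family of losses, so that finding a new one is a matter of ingenuity \citep{vDM01}. The resulting Gibbs sampler may also be very slow. For imbalanced binary data, it needs a number of iterations that grows as a power of the sample size \citep{JSPD19,AZ25}.

Asymptotically exact data augmentation (AXDA) was proposed by \citet{VDC21} to remove the first weakness, see also \citet{RJLW21}. It ties the latent variables to the parameter through a kernel of width $\rho$, called the tolerance, and it applies to any loss. The price is a bias, which vanishes only as $\rho\to0$, while the steps of the sampler have size $\rho$ \citep{VPD22}. This leaves open the question that motivated AXDA. Is there a systematic augmentation that keeps the target, has a simple conditional, and mixes rapidly?

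This paper gives a positive answer for all log-concave regression models. The idea is to apply the Gaussian kernel repeatedly, with a matrix tolerance chosen from the previous latent variables. For $n$ scalar convex losses or constraints, the resulting conditional is Gaussian up to a rejection of probability $\delta$, and
\[
\trel\le\exp\{c\log^{3/4}(n/\delta)\}=(n/\delta)^{o(1)},
\]
where $\trel$ is the inverse spectral gap. To our knowledge, no subpolynomial bound was known on this class for any augmentation with Gaussian or nearly Gaussian conditionals. The result concerns the number of iterations. We do not prove that an iteration is cheap, since the latent step calls a covariance routine.

Section~\ref{sec:model} defines the scheme. Section~\ref{sec:related} compares it with existing models and credits the ideas on which it builds. Section~\ref{sec:theory} states the guarantees, the main one being Theorem~\ref{thm:main}. Section~\ref{sec:illus} uses the cube and the ball to show what adaptation gains and why a structural assumption is needed. All proofs are in the supplementary material at the end of the paper.

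\section{Data augmentation with adaptive tolerances}\label{sec:model}

This section fixes the class of targets and describes the augmentation. We write $\|\cdot\|$ for the Euclidean and operator norms, $\BB$ for the closed unit ball, and $\Phi$ for the standard normal distribution function. The letter $c$ denotes positive absolute constants that may change from line to line.

\subsection{Motivations}

We consider probability densities on $\R^d$ of the form
\begin{equation}\label{eq:target}
\pi(\theta)\propto\exp\Big(-q(\theta)-\sum_{j=1}^n f_j(A_j\theta)\Big).
\end{equation}
Here $q$ is a convex polynomial of degree at most two, $A_j\in\R^{k\times d}$, and $f_j:\R^k\to(-\infty,+\infty]$ is closed and convex. We assume only that the right-hand side has a finite and positive integral. Flat priors, non-differentiable losses and hard constraints are all allowed. Generalized linear models have $k=1$, and the total variation of an image has $k=2$.

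\begin{definition}
An \emph{exact augmentation} of $\pi$ is a pair $(\theta,Z)$ with $\theta\sim\pi$. Its \emph{relaxation time} is
\[
\trel=\sup_{g}\frac{\var_\pi(g)}{\E\var(g(\theta)\mid Z)},
\]
the supremum being over non-constant $g\in L^2(\pi)$. It is \emph{$\delta$-Gaussian} if there are Gaussian laws $\gamma_Z$ such that $\E\|\pi(\cdot\mid Z)-\gamma_Z\|_{\TV}\le\delta$.
\end{definition}

The relaxation time is the inverse spectral gap of the Gibbs sampler that alternates between $Z$ and $\theta$. The asymptotic variance of the ergodic average of $g$ is at most $2\trel\var_\pi(g)$.

One cannot require $\delta=0$, since a mixture of Gaussian densities has full support. On the other hand, $\trel=1/\delta$ is trivial to approach: let $Z$ carry no information with probability $\delta$, and nearly reveal $\theta$ otherwise. The goal is therefore $\trel\ll1/\delta$, so that the chain mixes long before a non-Gaussian step is needed.

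\subsection{Model}

We first add the usual slice variables \citep{DWW99}. Let $t_j=f_j(A_j\theta)+e_j$, where the $e_j$ are independent standard exponential variables. The vector $x=(\theta,t)$ has the log-concave density
\begin{equation}\label{eq:lift}
\nu(x)\propto e^{-\bar q(x)}\mathbf 1_K(x),\qquad
\bar q(x)=q(\theta)+\sum_jt_j,\qquad
K=\bigcap_j\{t_j\ge f_j(A_j\theta)\}.
\end{equation}
The construction below makes sense for any log-concave density $\nu$. For a vector $b$ and a matrix $Q\succ0$, let
\[
\nu_{b,Q}(x)\propto\nu(x)\exp\big(b^\top x-\tfrac12x^\top Qx\big),
\]
and let $\Sigma(b,Q)$ be its covariance matrix. The scheme uses a symmetric approximation $\widehat\Sigma(b,Q)$ of this matrix. The exact covariance is always an admissible choice.

\begin{algorithm}[Drawing $Z$ given $x$]\label{alg}
The parameters $R,J,L,h,\epsilon$ are given in \eqref{eq:param} below.
\begin{enumerate}
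\item Draw a level $i$ uniformly in $\{1,\dots,J\}$, then $z_0\sim\cN(x,R^{-i}I)$. Set $Q_0=R^iI$ and $b_0=R^iz_0$.
\item If $i<J$, repeat for $l=0,\dots,L-1$:
\begin{gather*}
H_l=h\big[(1+2\epsilon)Q_l-Q_l\,\widehat\Sigma(b_l,Q_l)\,Q_l\big],\qquad z_{l+1}\sim\cN(x,H_l^{-1}),\\
Q_{l+1}=Q_l+H_l,\qquad b_{l+1}=b_l+H_lz_{l+1}.
\end{gather*}
\item Return $Z=(i,z_0,z_1,\dots)$. Denote by $(b_Z,Q_Z)$ the last pair computed.
\end{enumerate}
\end{algorithm}

The rule is best read through the \emph{variance deficit} $D=Q^{-1}-\Sigma(b,Q)$. This matrix is positive semidefinite, and it is zero when $\nu$ is flat. With the exact covariance, the added precision is $H=h(2\epsilon Q+QDQ)$. The tolerance thus shrinks quickly in the directions where the constraints are felt, and very slowly in the others.

\begin{proposition}\label{prop:exact}
If $x\sim\nu$, the law of $x$ given $Z$ is $\nu_{b_Z,Q_Z}$. This holds for any rule that computes $H_l\succ0$ from $i,z_0,\dots,z_l$. For the density \eqref{eq:lift}, this law is the restriction to $K$ of the Gaussian law
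\[
\gamma_Z(x)\propto\exp\big(-\bar q(x)+b_Z^\top x-\tfrac12x^\top Q_Zx\big).
\]
\end{proposition}

The parameter update therefore consists in drawing from $\gamma_Z$ until the draw falls in $K$. Errors in $\widehat\Sigma$ can affect the speed of the sampler, but never its stationary distribution.

\section{Benefits of adaptive tolerances in existing models}\label{sec:related}

Before stating the guarantees, we review what is known for three families of models and for the technique itself.

\subsection{Large samples and diffuse priors}

The classical schemes for binary regression now have sharp mixing bounds, and these depend on the design.

\begin{example}
Consider probit regression with design matrix $X$ and prior precision $P$. \citet{AZ25} show that the sampler of \citet{AC93} mixes in $2+\lambda_{\max}(XP^{-1}X^\top)$ iterations, up to a logarithm. They also show that order $n/\log n$ iterations are needed for an intercept-only model with identical responses. \citet{LZ24} obtain comparable upper bounds for the probit and P\'olya--Gamma samplers. Both models have the form \eqref{eq:target} with $k=1$. Theorem~\ref{thm:main} with $\delta=n^{-10}$ gives $\trel=n^{o(1)}$, uniformly over $X$, $P$ and the responses.
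\end{example}

Calibrated DA \citep{DJD18} addresses the same slowdown by inflating the conditional variance and adding a Metropolis correction. It does not come with a bound that is uniform over designs and dimensions.

\subsection{Non-smooth potentials}

For $n$ Lipschitz terms, the bias bound of \citet[Corollary 3]{VDC21} is of order $n\rho$, which calls for a polynomially small tolerance. The proximal sampler \citep{LST21,CCSW22} uses the same Gaussian kernel without bias, and it is the first step of Algorithm~\ref{alg}. In the worst case, however, its conditional is nearly Gaussian only at a polynomially small tolerance, see Section~\ref{sec:cube}. Subpolynomial query bounds have recently been obtained for smooth, well-conditioned potentials \citep{OAI26,GYH26}. They require a bounded Hessian.

\begin{example}
The inpainting posterior studied by \citet{VDC21} has potential
\[
\frac1{2\sigma^2}\|y-X\theta\|^2+\lambda\sum_{j=1}^d\|A_j\theta\|,
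\]
where $A_j\theta\in\R^2$ is the discrete gradient at pixel $j$. Theorem~\ref{thm:main} applies with $n=d$ and $k=2$. It gives $\trel=(d/\delta)^{o(1)}$ for every operator $X$, noise level $\sigma$ and weight $\lambda$ that yield a proper posterior.
\end{example}

\subsection{Hard constraints}

The uniform law on a polytope with $n$ facets is a case of \eqref{eq:target}. For convex bodies, the proximal sampler is run with a kernel variance of order $d^{-2}$ \citep{KVZ24}. Dikin walks adapt the shape of the step to the nearby facets, and their guarantees remain polynomial in $d$ \citep{KN12,LLV20}. See \citet{GSTY26} for recent progress on the total running time of polytope sampling, which we do not improve. Theorem~\ref{thm:main} shows that a walk with Gaussian steps has no intrinsic need for polynomially many of them.

\subsection{Connections with stochastic localization}

Algorithm~\ref{alg} is a discrete stochastic localization. This process, and the idea of steering it with the current covariance, are due to \citet{Eld13}. Its reading as a sequence of noisy observations is explained by \citet{EM22}. \citet{CE22} relate the variance that it conserves to the spectral gap of the associated Gibbs sampler, and \citet{KP23} study the Poincar\'e constant along the Gaussian channel. Slowing a Gaussian walk only across nearly tight constraints recalls the edge walk of \citet{LM15}.

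The usual estimate allows each step to lose a fraction of order $h$ of the conditional variance. It would give a spectral gap of $e^{-cLh}$, which is far too small here. What is new is the control by the variance deficit, together with an analysis across scales that pays only a power of $Lh$ per level.

\section{Theoretical guarantees}\label{sec:theory}

We first give two results that hold for every log-concave density, and then combine them.

\subsection{Assumptions}

The scheme is tuned by a single number $\Lambda\ge1$, through
\begin{equation}\label{eq:param}
\begin{gathered}
R=e^{\Lambda^{3/4}},\qquad J=\lceil5\Lambda^{1/4}\rceil,\qquad
\beta=2\Lambda^{1/4},\qquad \epsilon=\beta^{-2}\Phi(-2\beta-2),\\
T=\lceil96\sqrt\Lambda/\epsilon\rceil,\qquad \zeta=1/\lceil RT\rceil,\qquad h=\zeta^2,\qquad L=T/h.
\end{gathered}
\end{equation}
Note that $\zeta\le\epsilon\le1/8$, that $\epsilon T$ and $\log T$ are at most $c\sqrt\Lambda$, and that $L$ and $1/\zeta$ are at most $\exp(c\Lambda^{3/4})$. We assume the following.
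\begin{enumerate}
\item[$(A_1)$] The density $\nu$ is log-concave, and the coordinates are chosen so that $\frac12I\preceq\cov(\nu)\preceq I$.
\item[$(A_2)$] The map $\widehat\Sigma$ is measurable, and $\|Q^{1/2}\{\widehat\Sigma(b,Q)-\Sigma(b,Q)\}Q^{1/2}\|\le\zeta$ for all $(b,Q)$.
\end{enumerate}
Neither assumption restricts the target \eqref{eq:target}. The first holds after a linear change of variables, and the second holds for $\widehat\Sigma=\Sigma$. The accuracy in $(A_2)$ is measured in operator norm and does not depend on the dimension. It implies $H_l\succeq h\epsilon Q_l\succ0$.

\subsection{Results for general log-concave densities}

Let $C_P(\nu)$ be the smallest constant such that $\var_\nu(g)\le C_P(\nu)\,\E_\nu\|\nabla g\|^2$ for all smooth $g$. The first result says that $Z$ leaves every function of $x$ with a sizeable part of its variance.

\begin{theorem}\label{thm:gap}
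Under $(A_1)$ and $(A_2)$, for every $g\in L^2(\nu)$,
\[
\var_\nu(g)\le(2+C_P(\nu))\,\exp(c\Lambda^{3/4})\;\E\var(g(x)\mid Z).
\]
\end{theorem}

The second says that the final tolerance is nevertheless small enough to resolve any given linear constraint, with very high probability.

\begin{theorem}\label{thm:resolve}
Assume $(A_1)$ and $(A_2)$. Let $s(x)=s_0-a^\top x$, with $a\ne0$, be non-negative on the support of $\nu$. Then
\[
\PP\Big(s(x)\le2\sqrt{a^\top Q_Z^{-1}a}\Big)\le e^{-\Lambda}.
\]
\end{theorem}

For comparison, let $\nu$ be uniform on an interval. A fixed tolerance $\rho$ achieves the conclusion of Theorem~\ref{thm:resolve} only if $\rho\le ce^{-\Lambda}$, and its relaxation time is then at least of order $e^{2\Lambda}$. Adaptation lowers the exponent from $2\Lambda$ to $c\Lambda^{3/4}$, in every dimension and for all constraints with the same $Z$. A union bound over polynomially many constraints is then affordable.

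\subsection{Results for composite potentials}

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c$ with the following property. Let $\pi$ be any density of the form \eqref{eq:target}, and let $0<\delta\le1/2$. Apply Algorithm~\ref{alg} to \eqref{eq:lift}, under $(A_1)$ and $(A_2)$, with $\Lambda=c_1k\log(nk/\delta)$. Then $(\theta,Z)$ is an exact augmentation of $\pi$, and
\begin{equation}\label{eq:main}
\E\,\gamma_Z(K)\ge1-\delta,\qquad
\trel\le\exp\Big(c\,\big[k\log(nk/\delta)\big]^{3/4}\Big).
\end{equation}
In particular, the augmentation is $\delta$-Gaussian. The number $L$ of covariance evaluations per iteration and the inverse accuracy $1/\zeta$ obey the same bound as $\trel$.
\end{theorem}

No condition number, Lipschitz constant or dimension appears in \eqref{eq:main}. Both conclusions pass to marginals. The theorem thus also covers a term $\max_{i\le n'}\ell_i(\theta)$ with affine $\ell_i$, by treating its slice variable as a coordinate subject to $n'$ scalar constraints.

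The rejection loop can be dropped. Define the \emph{one-proposal chain} as follows. Given $\theta$, draw $t$, then $Z$, then a single $x'\sim\gamma_Z$. Move to the $\theta$-component of $x'$ if $x'\in K$, and stay at $\theta$ otherwise.

\begin{corollary}\label{cor:chain}
In the setting of Theorem~\ref{thm:main}, the one-proposal chain is reversible with respect to $\pi$. If its initial law satisfies $\mu_0\le M\pi$, then its law after $N$ iterations satisfies
\[
\|\mu_N-\pi\|_{\TV}\le\tfrac12\sqrt M\,e^{-N/\trel}+NM\delta.
\]
For a suitable $\delta$, an error $\eta\le1/2$ is therefore reached with at most $\exp\{c_k\log^{3/4}(nM/\eta)\}$ Gaussian proposals, where $c_k$ depends only on $k$.
\end{corollary}

\subsection{A Poincar\'e inequality for polytopes}

The cross-ratio metric of a convex body satisfies a dimension-free isoperimetric inequality \citep{Lov99}. This metric is not Riemannian, and replacing its unit balls by ellipsoids through John's theorem costs a factor $d$ in the Poincar\'e constant. The next result shows that better inscribed ellipsoids exist. Here $\osc(g)=\sup g-\inf g$.

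\begin{corollary}\label{cor:polytope}
Let $\pi$ be uniform on a full-dimensional polytope $K$ with $n$ facets, and let $0<\delta\le1/2$. There is a measurable field of matrices $S(\theta)\succeq0$ with $\theta+S(\theta)^{1/2}\BB\subseteq K$ such that, for every Lipschitz function $g$ on $K$,
\[
\var_\pi(g)\le\exp\{c\log^{3/4}(n/\delta)\}\Big(\E_\pi[\nabla g^\top S\,\nabla g]+\delta\osc(g)^2\Big).
\]
\end{corollary}

\section{Illustrations}\label{sec:illus}

Two targets that can be analyzed by hand put Theorem~\ref{thm:main} in perspective.

\subsection{The cube}\label{sec:cube}

Let $\pi$ be uniform on $[0,1]^d$, so that $n=d$ and $k=1$. Take a single kernel $Z\sim\cN(\theta,\rho^2I)$. The Gaussian proposal is then distributed as $\theta+\sqrt2\rho G$, with $G$ standard normal. At stationarity its coordinates leave $[0,1]$ independently, each with probability at least $c\min(\rho,1)$. An acceptance probability of $1-\delta$ thus forces $\rho\le c\delta/d$ when $d$ is large. Since $\var(\theta_1\mid Z)\le\rho^2$, we get $\trel\ge1/(12\rho^2)\ge c(d/\delta)^2$. With adaptive tolerances, $\trel=(d/\delta)^{o(1)}$.

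\subsection{The ball}

One might suspect that any log-concave density has such an augmentation once the cost of the latent step is ignored. This is false.

\begin{proposition}\label{prop:ball}
Let $\pi$ be uniform on the unit ball of $\R^d$, with $d\ge2$. Every exact $\delta$-Gaussian augmentation of $\pi$ satisfies
$\trel\ge c\min\{\sqrt d/\log d,\ 1/\delta\}$.
\end{proposition}

The ball is a case of \eqref{eq:target} with $n=1$ and $k=d$. Some dependence on $k$ is therefore unavoidable. It is the splitting of the potential into low-dimensional terms that makes fast Gaussian augmentation possible.

\section{Conclusion}

Every log-concave model with low-dimensional losses or constraints has an exact augmentation that is Gaussian up to a rare rejection and has subpolynomial relaxation time. The construction is the same for all such models and uses only the Gaussian kernel of AXDA. The conflict between bias and mixing, and the slowdown of the classical schemes, come from the choice of tolerances.

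Three questions remain. The first is whether the covariance routine can be replaced by a cheap one. Estimating these matrices by Monte Carlo is in general no easier than sampling from $\pi$, and we have not shown that a deterministic approximation satisfies $(A_2)$. The second is whether the warm start in Corollary~\ref{cor:chain} can be weakened. The third is whether \eqref{eq:main} can be improved to a power of $\log(n/\delta)$.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}
\appendix

\section{Proofs}

\subsection{Standard facts}

Call a density $e^{-W}$ \emph{$Q$-strongly log-concave} if $W(x)-\frac12x^\top Qx$ is convex, the value $+\infty$ being allowed. This is the case for $\nu_{b,Q}$. We use the following published results.
\begin{enumerate}
\item[(F1)] If $W$ is $C^2$ with $\nabla^2W\succ0$, then $\var(g)\le\E[\nabla g^\top(\nabla^2W)^{-1}\nabla g]$. For a $Q$-strongly log-concave density, $\var(g)\le\E[\nabla g^\top Q^{-1}\nabla g]$, so the covariance is at most $Q^{-1}$. Moreover, $a^\top x/(a^\top Q^{-1}a)^{1/2}$ is then $1$-strongly log-concave \citep{BL76}.
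\item[(F2)] A $1$-strongly log-concave law on $\R$ is the image of $\cN(0,1)$ under a non-decreasing $1$-Lipschitz map \citep{Caf00}.
\item[(F3)] A log-concave real variable with standard deviation $\sigma$ has density at most $1/\sigma$ \citep{LV07}. If it is non-negative, its mean is at least $\sigma$ \citep{BP75}. A centered log-concave density $p$ on $\R^r$ satisfies $\sup p\le e^rp(0)$ \citep{Fra97}.
\item[(F4)] If $\gamma$ is Gaussian with covariance $\Gamma$ and $\gamma(A)=\Phi(t)$, then $\gamma(A+\Gamma^{1/2}\BB)\ge\Phi(t+1)$ \citep{Bor75}.
\item[(F5)] A log-concave law on $\R^r$ with identity covariance has $C_P\le c\log(r+1)$ \citep{Kla23}.
\item[(F6)] For a Gaussian law $\gamma$ and a non-zero polynomial $P$ of degree at most two, $\gamma(|P|\le w)\le c\,(w/\|P\|_{L^2(\gamma)})^{1/2}$ \citep{CW01}.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:exact}}

Given $i$, the joint density of $(x,z_0,\dots,z_l)$ is
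\[
\nu(x)\,\cN(z_0;x,Q_0^{-1})\prod_{l'<l}\cN(z_{l'+1};x,H_{l'}^{-1}).
\]
Each $H_{l'}$ is a function of $z_0,\dots,z_{l'}$, so the normalizing constants do not involve $x$. As a function of $x$, the product is proportional to $\nu_{b_l,Q_l}(x)$. \qed

\medskip
From now on, for a fixed level $i$, we write
\[
\cF_l=\sigma(z_0,\dots,z_l),\qquad C_l=Q_l^{-1},\qquad \Sigma_l=\Sigma(b_l,Q_l),\qquad D_l=C_l-\Sigma_l.
\]
By (F1), $0\preceq D_l\preceq C_l\preceq R^{-i}I$. Given $\cF_l$, we often pass to the \emph{whitened coordinates} $Q_l^{1/2}x$, in which $Q_l=I$. In these coordinates, dropping the index $l$, we have $D=I-\Sigma$ and, by $(A_2)$,
\begin{equation}\label{eq:H}
H=h(2\epsilon I+D+\Delta),\qquad\|\Delta\|\le\zeta=\sqrt h,\qquad
h(\epsilon I+D)\preceq H\preceq2hI\preceq I.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:gap}}

By density we may assume that $g$ is bounded. Put
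\[
v_l=\cov(x,g(x)\mid\cF_l),\qquad V_l=\var(g(x)\mid\cF_l).
\]
The first lemma says that the deficit hardly grows on average. It also says that $g$ keeps its correlation with the directions of small deficit.

\begin{lemma}\label{lem:step}
For every $\cF_l$-measurable vector $m$,
\begin{align}
\E[m^\top D_{l+1}m\mid\cF_l]&\le m^\top D_lm+150\,h^{3/2}\,m^\top C_lm,\label{eq:step1}\\
\big|\E[m^\top v_{l+1}\mid\cF_l]-(1-2\epsilon h)\,m^\top v_l\big|
&\le h\Big(\sqrt{m^\top D_lm}+21\sqrt{h\,m^\top C_lm}\Big)\sqrt{V_l}.\label{eq:step2}
\end{align}
\end{lemma}

\begin{proof}
Condition on $\cF_l$. Both statements are invariant under linear changes of coordinates, with $m$ transformed as a linear form. We may therefore use whitened coordinates and take $\|m\|=1$. We drop the index $l$ and mark quantities at step $l+1$ by a prime.

The new latent variable is equivalent to $\xi=H^{1/2}(x-\E x)+G$, where $G$ is an independent standard normal vector. The pair $(x,G)$ has Poincar\'e constant at most $1$. Hence $\xi$ has Poincar\'e constant at most $\|I+H\|\le2$. For $\phi=g$ or $\phi$ linear, differentiating under the integral gives $\nabla_\xi\E[\phi\mid\xi]=H^{1/2}\cov(x,\phi\mid\xi)$. Since $\Sigma'\preceq I$, we have $\|\cov(x,\phi\mid\xi)\|^2\le\var(\phi\mid\xi)$. It follows that
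\begin{equation}\label{eq:small}
\var(\E[\phi\mid\xi])\le4h\var(\phi).
\end{equation}
For linear $\phi$, the law of total variance turns this into $0\preceq\Sigma-\E\Sigma'\preceq4hI$.

Let $F(\xi)=\E[m^\top x\mid\xi]$, and let $\bar x=x-\E[x\mid\xi]$. Then
\[
\nabla F=H^{1/2}\Sigma'm,\qquad\nabla^2F=H^{1/2}UH^{1/2},\qquad U=\E[(m^\top\bar x)\,\bar x\bar x^\top\mid\xi].
\]
Write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. By (F1), $\var(\bar x^\top U\bar x\mid\xi)\le4\tr(U\Sigma'U)\le4\|U\|_{\mathrm F}^2$. Therefore $\|U\|_{\mathrm F}^2=\cov(m^\top\bar x,\bar x^\top U\bar x\mid\xi)\le2\|U\|_{\mathrm F}$, and $\|\nabla^2F\|_{\mathrm F}\le4h$. Now decompose
\[
F-\E F=\ell+r,\qquad\ell=m^\top\Sigma H^{1/2}\xi.
\]
The remainder $r$ is centered, and $\nabla r=H^{1/2}(\Sigma'-\Sigma)m$ satisfies $\|\E\nabla r\|^2\le16h^2$. Applying the Poincar\'e inequality to $r$ and then to the coordinates of $\nabla r$,
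\begin{equation}\label{eq:rem}
\E r^2\le2\big(\|\E\nabla r\|^2+2\,\E\|\nabla^2F\|_{\mathrm F}^2\big)\le96h^2\le(10h)^2.
\end{equation}

We first prove \eqref{eq:step1}. Since $\cov(\xi)\preceq(1+2h)I$, we have $\var(\ell)\le m^\top\Sigma H\Sigma m+4h^2\le4h$. With \eqref{eq:rem}, this gives $\var(F)\le m^\top\Sigma H\Sigma m+144h^{3/2}$. Also $C'=(I+H)^{-1}\preceq I-H+4h^2I$. Hence
\[
\E[m^\top D'm]=m^\top C'm-m^\top\Sigma m+\var(F)
\le m^\top Dm-m^\top(H-\Sigma H\Sigma)m+148h^{3/2}.
\]
The matrices $D$ and $\Sigma$ commute, so \eqref{eq:H} yields
\[
H-\Sigma H\Sigma=h(2\epsilon I+D)(I-\Sigma^2)+h(\Delta-\Sigma\Delta\Sigma)\succeq-2h^{3/2}I.
\]
This proves \eqref{eq:step1}.

For \eqref{eq:step2}, the law of total covariance gives
\[
m^\top v-\E[m^\top v']=\cov(g,F)=m^\top\Sigma Hv+\cov(\E[g\mid\xi],r).
\]
By \eqref{eq:small} and \eqref{eq:rem}, the last term is at most $20h^{3/2}\sqrt V$ in absolute value. Furthermore,
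\[
\Sigma H=2\epsilon hI+hD(\Sigma-2\epsilon I)+h\Sigma\Delta.
\]
We conclude with $\|v\|\le\sqrt V$, $\|\Sigma-2\epsilon I\|\le1$ and $\|Dm\|^2\le m^\top Dm$.
\end{proof}

For $0\le i\le J$, let $\cE_i$ be the mean conditional variance of $g(x)$ given one observation from $\cN(x,R^{-i}I)$. For $1\le i\le J$, let $\cD_i$ be the mean conditional variance given $Z$ when the level is $i$. Thus $\cD_J=\cE_J$, and
\[
\E\var(g\mid Z)=\frac1J\sum_{i=1}^J\cD_i.
\]
The next lemma is the key step. Passing from one scale to the next would normally cost a factor $R$. Here that factor multiplies only $\cD_i$, so it is paid once.

\begin{lemma}\label{lem:scale}
Let $B=2400\,T^2e^{8\epsilon T}$. Then $\cE_{i-1}\le B(\cE_i+R\,\cD_i)$ for $1\le i<J$, and $\cE_{J-1}\le BR\,\cD_J$.
\end{lemma}

\begin{proof}
Fix $1\le i\le J$, and set $\tau=R^i$, $\tau_0=R^{i-1}$ and $\lambda=\tau-\tau_0$. We may realize $z_0$ as $(\tau_0y_0+\lambda y)/\tau$, where $y_0\sim\cN(x,I/\tau_0)$ and $y\sim\cN(x,I/\lambda)$ are independent given $x$. The law of $x$ given $(y_0,y)$ is then its law given $z_0$.

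Let $e^{-W}$ be the density of $y$ given $y_0$. Differentiating under the integral gives $\nabla_y\E[g\mid y_0,y]=\lambda v_0$ and
\[
\nabla^2W=\lambda I-\lambda^2\Sigma_0=\lambda^2\Big(D_0+\frac{\tau_0}{\lambda\tau}I\Big)\succeq\lambda^2\Big(D_0+\frac1{R\tau}I\Big).
\]
Define the $\cF_0$-measurable vector $m=(D_0+\frac1{R\tau}I)^{-1}v_0$, and let
\begin{equation}\label{eq:X}
X=\E[m^\top v_0]=\E[m^\top D_0m]+\frac{\E\|m\|^2}{R\tau}.
\end{equation}
The first inequality of (F1), applied conditionally on $y_0$, gives
\begin{equation}\label{eq:BL}
\cE_{i-1}-\cE_i=\E\var\big(\E[g\mid y_0,y]\bigm|y_0\big)\le X.
\end{equation}
Since $\|v_0\|^2\le V_0/\tau$, we have $X\le R\,\cE_i<\infty$. This settles the case $i=J$.

Let now $i<J$. We follow the same vector $m$ through the $L$ adaptive steps. By \eqref{eq:X}, $\E[m^\top C_lm]\le\E\|m\|^2/\tau\le RX$ for all $l$. Summing \eqref{eq:step1} and using $Lh^{3/2}=T\zeta\le1/R$, we obtain
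\[
\E[m^\top D_lm]\le\E[m^\top D_0m]+150\,\frac{\E\|m\|^2}{R\tau}\le150X.
\]
Let $X_l=\E[m^\top v_l]$, so that $X_0=X$. We have $\E V_l\le\cE_i$ and $hR\le1$. Hence \eqref{eq:step2} and the Cauchy--Schwarz inequality give
\[
(1-2\epsilon h)X_l\le X_{l+1}+34h\sqrt{X\cE_i}.
\]
At the last step,
\[
X_L\le\sqrt{\E[m^\top\Sigma_Lm]\,\E V_L}\le\sqrt{RX\cD_i}.
\]
Since $(1-2\epsilon h)^L\ge e^{-4\epsilon T}$, iterating yields
\[
e^{-4\epsilon T}X\le\sqrt{RX\cD_i}+34T\sqrt{X\cE_i}.
\]
Therefore $X\le2e^{8\epsilon T}(R\,\cD_i+34^2T^2\cE_i)$, and \eqref{eq:BL} completes the proof.
\end{proof}

Iterating Lemma~\ref{lem:scale} gives
\[
\cE_0\le RB^J\sum_i\cD_i=JRB^J\,\E\var(g\mid Z).
\]
As $\log B\le c\sqrt\Lambda$ and $J\le6\Lambda^{1/4}$, the prefactor is at most $\exp(c\Lambda^{3/4})$.

It remains to compare $\var_\nu(g)$ with $\cE_0$. The law of $y\sim\cN(x,I)$ has Poincar\'e constant at most $1+C_P(\nu)$. Moreover, $\|\nabla_y\E[g\mid y]\|^2=\|\cov(x,g\mid y)\|^2\le\var(g\mid y)$. Thus
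\[
\var_\nu(g)=\cE_0+\var(\E[g\mid y])\le(2+C_P(\nu))\,\cE_0,
\]
which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:resolve}}

We use the non-increasing function $\psi(u)=u^{-1/2}\mathbf 1\{u\le\beta\}$ on $(0,\infty)$, together with a dichotomy. A constraint close to the mode creates a variance deficit. If the constraint is far from the mode, the density near it is steep, and a slow refinement is enough.

\begin{lemma}\label{lem:1d}
Let $u\ge0$ have a $1$-strongly log-concave density, and let $w=1-\var(u)$. For every number $\eta\ge h(\epsilon+w)/4$,
\[
\E\,\psi(e^\eta u)\le\exp(-h\epsilon\beta^2/128)\,\E\,\psi(u).
\]
\end{lemma}

\begin{proof}
Let $p$ be the upper semicontinuous version of the density, and let $u_*$ be its mode. By strong log-concavity, the function $p(u)e^{(u-u_*)^2/2}$ is non-decreasing to the left of $u_*$ and non-increasing to the right.

\emph{Case $u_*\le2\beta$.} Let $G\sim\cN(0,1)$. By the monotonicity above, $(u-u_*)_+$ is stochastically smaller than $|G|$. So $\bar u=\E u\le2\beta+1$. By (F2), we can write $u=\Theta(G)$ with $0\le\Theta'\le1$. Gaussian integration by parts and the Gaussian Poincar\'e inequality give $\cov(u,G)=\E\Theta'\ge\E\Theta'^2\ge\var(u)$. Using $u\ge0$, we deduce
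\[
w\ge\E(u-\bar u-G)^2\ge\PP(G\le-\bar u-1)\ge\Phi(-2\beta-2)=\epsilon\beta^2.
\]
Thus $\eta\ge h\epsilon\beta^2/4$, and the claim follows from $\psi(e^\eta u)\le e^{-\eta/2}\psi(u)$.

\emph{Case $u_*>2\beta$.} Since $\psi$ is non-increasing and $w\ge0$, we may take $\eta=h\epsilon/4$. The monotonicity above gives $p(y')\le p(y)e^{-\beta(y-y')}$ for $0\le y'\le y\le\beta$. Substituting $y=e^\eta u$ and using $1-e^{-\eta}\ge\eta/2$,
\[
\E\,\psi(e^\eta u)\le\int_0^\beta y^{-1/2}p(e^{-\eta}y)\,dy\le\int_0^\beta y^{-1/2}p(y)\,e^{-\beta\eta y/2}\,dy.
\]
The intervals $[0,\beta/4]$ and $[\beta/4,\beta]$ have equal mass under $y^{-1/2}dy$, and $p$ is non-decreasing on $[0,\beta]$. The second interval therefore carries at least half of $\E\psi(u)$. With $\alpha=\beta^2\eta/8\le1$, the last integral is at most
\[
\tfrac12(1+e^{-\alpha})\,\E\psi(u)\le e^{-\alpha/4}\,\E\psi(u),
\]
and $\alpha/4=h\epsilon\beta^2/128$.
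\end{proof}

We prove the bound of the theorem for each level separately. Rescale $s$ so that $\|a\|=1$. By $(A_1)$ and (F3), the density of $s(x)$ is at most $\sqrt2$. At level $J$, the probability in question is thus at most $2\sqrt2R^{-J/2}\le2\sqrt2e^{-5\Lambda/2}\le e^{-\Lambda}$.

At a level $i<J$, let $\sigma_l^2=a^\top C_la$ and $u_l=s(x)/\sigma_l$. By (F1), the law of $u_l$ given $\cF_l$ is $1$-strongly log-concave. Its variance is $1-w_l$, where $w_l=a^\top D_la/\sigma_l^2$. In whitened coordinates, \eqref{eq:H} gives
\[
(I+H)^{-1}\preceq I-\tfrac12H\preceq I-\tfrac h2(\epsilon I+D).
\]
Hence $\sigma_{l+1}^2\le\sigma_l^2\exp\{-h(\epsilon+w_l)/2\}$. In other words, $u_{l+1}=e^{\eta_l}u_l$ with $\eta_l\ge h(\epsilon+w_l)/4$, and $\eta_l$ is $\cF_l$-measurable. Applying Lemma~\ref{lem:1d} conditionally at each step,
\[
\E\,\psi(u_L)\le\exp(-T\epsilon\beta^2/128)\,\E\,\psi(u_0)\le e^{-3\Lambda}\,\E\,\psi(u_0).
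\]
Since $\sigma_0\le1$, we have $\E\psi(u_0)\le\E s(x)^{-1/2}\le1+2\sqrt2\le4$. Finally $\beta\ge2$, so
\[
\PP(u_L\le2)\le\sqrt2\,\E\psi(u_L)\le4\sqrt2e^{-3\Lambda}\le e^{-\Lambda},
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Exactness holds because $\pi$ is the $\theta$-marginal of $\nu$. For the analysis, we translate the coordinates of $(A_1)$ so that $\E_\nu x=0$. Let $r=k+1$. The $j$-th constraint in \eqref{eq:lift} involves only $(A_j\theta,t_j)$. Therefore
\[
K=\bigcap_{j=1}^n\{x:P_jx\in E_j\},
\]
where $P_j$ is the orthogonal projection onto a subspace $F_j$ of dimension at most $r$, and $E_j\subseteq F_j$ is closed and convex. Define the inner set
\begin{equation}\label{eq:inner}
K_Z=\{x:x+Q_Z^{-1/2}\BB\subseteq K\}.
\end{equation}

\emph{Step 1: $x$ is not too close to the boundary.} The law of $P_jx$ is centered, log-concave and supported in $E_j$. Let $p$ be its density. For $0<\omega<1$, log-concavity and (F3) give
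\[
\PP\big(P_jx\in(1-\omega)E_j\big)\ge(1-\omega)^r\int_{E_j}p(y)^{1-\omega}p(0)^\omega\,dy\ge(1-\omega)^re^{-r\omega}\ge1-2r\omega.
\]
Set $\kappa=nr/\delta$ and $\omega=1/(16\kappa)$. Since $\E\|P_jx\|^2\le r$, a union bound and Markov's inequality show that, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:good1}
P_jx\in(1-\omega)E_j\quad\text{and}\quad\|P_jx\|\le\sqrt{8\kappa}\qquad\text{for all }j.
\end{equation}

\emph{Step 2: reduction to finitely many half-spaces.} Let
\[
E_j^\circ=\{a\in F_j:a^\top y\le1\text{ for all }y\in E_j\}.
\]
For $a\in E_j^\circ$, the variable $1-a^\top x$ is non-negative and log-concave with mean $1$. By (F3) and $(A_1)$, $\|a\|\le\sqrt2$. Put $\alpha=\omega/(2\sqrt{8\kappa}+2)$. The usual volume argument gives an $\alpha$-net $\mathcal A_j\subseteq E_j^\circ$ with at most $(4/\alpha)^r$ points.

Choose $c_1$ so large that $\Lambda\ge1$ and $n(4/\alpha)^re^{-\Lambda}\le\delta/4$. An absolute constant suffices, because $1/\alpha\le c\kappa^{3/2}$ and $nk/\delta\ge2$. By Theorem~\ref{thm:resolve}, with probability at least $1-\delta/4$,
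\begin{equation}\label{eq:good2}
\sqrt{a^\top Q_Z^{-1}a}\le\tfrac12(1-a^\top x)\qquad\text{for all }a\in\textstyle\bigcup_j\mathcal A_j.
\end{equation}

Suppose that \eqref{eq:good1} and \eqref{eq:good2} hold, and let $y\in x+Q_Z^{-1/2}\BB$. For $a\in\mathcal A_j$, we have $a^\top y\le(1+a^\top x)/2\le1-\omega/2$. Since $Q_Z\succeq I$, we also have $\|P_jy\|\le\sqrt{8\kappa}+1$. Hence, for every $a\in E_j^\circ$,
\[
a^\top y\le1-\omega/2+\alpha\|P_jy\|\le1.
\]
The set $E_j$ is closed, convex and contains $0$, so the bipolar theorem gives $P_jy\in E_j$. We have shown that
\begin{equation}\label{eq:deep}
\PP(x\notin K_Z)\le\delta/2.
\end{equation}

\emph{Step 3: the acceptance probability.} Let $\chi=\gamma_Z(K)$ and $\chi_-=\gamma_Z(K_Z)$. As $\bar q$ is convex, the covariance $\Gamma$ of $\gamma_Z$ is at most $Q_Z^{-1}$. Thus $K_Z+\Gamma^{1/2}\BB\subseteq K$. The odds $\Phi/(1-\Phi)$ at least double over any unit interval, because $\Phi'\ge2\Phi'(0)\min(\Phi,1-\Phi)$ and $2\Phi'(0)>\log2$. By (F4), it follows that $\chi_-\le\chi/(2-\chi)$. Proposition~\ref{prop:exact} then gives
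\[
\PP(x\notin K_Z\mid Z)=1-\chi_-/\chi\ge(1-\chi)/2.
\]
With \eqref{eq:deep}, this proves $\E[1-\gamma_Z(K)]\le\delta$. The total variation distance between $\gamma_Z$ and its restriction to $K$ equals $1-\gamma_Z(K)$. Passing to the $\theta$-marginals shows that the augmentation is $\delta$-Gaussian.

\emph{Step 4: the relaxation time.} Let $P$ be the orthogonal projection onto $F_1+\dots+F_n$, which has dimension at most $nr$. The indicator of $K$ depends only on $Px$, and $\bar q$ is quadratic. So the law of $x-Px$ given $Px$ is Gaussian, with a constant covariance and an affine mean. Consequently $x$ is a linear image of a pair $(\tilde x,G)$, where $\tilde x$ is the whitened version of $Px$ and $G$ is an independent standard normal vector. This pair has identity covariance, so the linear map has norm at most $1$ by $(A_1)$. By (F5) and tensorization, $C_P(\nu)\le c\log(nr+1)\le c\Lambda$. Theorem~\ref{thm:gap}, applied to functions of $\theta$ alone, gives the bound on $\trel$. The bounds on $L$ and $1/\zeta$ follow from \eqref{eq:param}. \qed

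\subsection{Proof of Corollary~\ref{cor:chain}}

Given $Z$, the chain draws from $\pi(\cdot\mid Z)$ with probability $\gamma_Z(K)$, and otherwise does not move. This probability does not depend on $\theta$, so the chain is reversible.

Couple it with the exact Gibbs sampler that uses the same first proposal. The two chains agree until the first rejection. The law of the exact sampler is at most $M\pi$ at all times, so each of its first proposals is rejected with probability at most $M\delta$. Its transition operator is positive with spectral gap $1/\trel$, and its initial $\chi^2$-divergence is at most $M$. This gives the stated inequality.

For the last claim, take $\delta=(\eta/(nM))^{A}$ and $N=\lceil\trel\log(M/\eta)\rceil$. By \eqref{eq:main}, $\log N\le c_k\{A\log(nM/\eta)\}^{3/4}$ for $A\ge1$. Hence $NM\delta\le\eta/2$ when $A$ is large enough in terms of $k$. \qed

\subsection{Proof of Corollary~\ref{cor:polytope}}

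The statement is affinely invariant, so we may assume $(A_1)$ for $\nu=\pi$. Run Algorithm~\ref{alg} with $x=\theta$, $\widehat\Sigma=\Sigma$ and $\Lambda=\log(n/\delta)\ge1$. The set $K_Z$ in \eqref{eq:inner} is convex. Theorem~\ref{thm:resolve}, applied to each facet, gives $\PP(\theta\notin K_Z)\le\delta$. Define
\[
S(\theta)=\E[Q_Z^{-1}\mathbf 1\{\theta\in K_Z\}\mid\theta].
\]
For each facet inequality $s(\theta)=s_0-a^\top\theta\ge0$, we have $a^\top S(\theta)a\le s(\theta)^2$. Hence $\theta+S(\theta)^{1/2}\BB\subseteq K$.

Bound $\var(g\mid Z)$ by the second moment of $g$ about its conditional mean on $K_Z$. Applying (F1) to the restriction of $\pi(\cdot\mid Z)$ to $K_Z$, we get
\[
\var(g\mid Z)\le\E[\nabla g^\top Q_Z^{-1}\nabla g\,\mathbf 1_{K_Z}\mid Z]+\osc(g)^2\,\PP(\theta\notin K_Z\mid Z).
\]
This is trivially true if $K_Z$ has measure zero. Take expectations and apply Theorem~\ref{thm:gap}, with $C_P(\pi)\le c\log n$ by (F5) and $d<n$. \qed

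\subsection{Proof of Proposition~\ref{prop:ball}}

Let $w=2\log(d)/d<1$ and $\mathcal S=\{1-w\le\|\theta\|^2\le1\}$. Then $\pi(\mathcal S^c)=(1-w)^{d/2}\le1/d$. Let $e_Z=\|\pi(\cdot\mid Z)-\gamma_Z\|_{\TV}$. We have $\E\gamma_Z(\mathcal S^c)\le\delta+1/d$. So $\gamma_Z(\mathcal S)\ge1/2$, except on an event of probability at most $2\delta+2/d$.

Suppose that $\gamma_Z(\mathcal S)\ge1/2$, and let $\Gamma$ be the covariance of $\gamma_Z$. Applying (F6) to $\|\theta\|^2-1$ gives
\[
2\tr(\Gamma^2)\le\var_{\gamma_Z}(\|\theta\|^2)\le cw^2,
\]
whence $\tr\Gamma\le cw\sqrt d$. Now $\tr\cov(\theta\mid Z)$ is the mean of $\frac12\min(\|\theta-\theta'\|^2,4)$ over two independent conditional draws. It is therefore at most $\tr\Gamma+4e_Z$. On the exceptional event, it is at most $1$. Altogether,
\[
\sum_{j=1}^d\E\var(\theta_j\mid Z)\le c\Big(\frac{\log d}{\sqrt d}+\delta\Big),
\qquad\text{while}\qquad
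\sum_{j=1}^d\var_\pi(\theta_j)=\frac d{d+2}\ge\frac12.
\]
The claim follows from the definition of $\trel$. \qed

\end{document}
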